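# A Checkpointing Framework for Online Learning with Mistakes and Abstentions: Noisy Margin Halfspaces in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classification in which the learner may answer Don't Know and an adversary corrupts some of the examples. The aim is to make barely more mistakes than the best hypothesis, with a number of abstentions that does not depend on the length of the sequence.

Known algorithms with such guarantees enumerate hypotheses or labelings, which for halfspaces in $n$ dimensions takes time exponential in $n$. We give a framework that only needs to approximate a potential for the *realizable* problem, such as the volume of the version space. Suppose the best halfspace fails to attain a given margin $n^{-O(1)}$ on $L$ examples. Without knowing $L$, our learner makes at most $L+O(\sqrt n)$ mistakes with high probability. For $L\le n^{O(1)}$, its abstentions and its time per round are $2^{O(\sqrt n\log n)}$. If Learning with Errors is exponentially hard, then for small enough inverse-polynomial margins this exponent is optimal up to a factor $O(\log n)$, and learners that never abstain need time $2^{\Omega(n)}$. The framework also covers multiclass prediction and regression with outliers.

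## 1 Introduction

A system that screens transactions or patients can often refer a hard case to a person rather than risk a wrong answer. Its feedback is seldom perfect, since some labels are wrong and some cases fit no simple rule. A bad example may unavoidably cost one mistake. We would like it to cost no further mistakes afterwards.

The model of [SZB10] makes this precise by counting mistakes and abstentions ($\perp$) separately. If the best hypothesis errs $l$ times, a learner with bounded abstentions must in general be allowed $l$ mistakes [ZC16a]. The quantities of interest are therefore the excess over $l$, the number of abstentions, and the running time.

Zhang and Chaudhuri [ZC16b] identified tractability in this nonrealizable case as a major open problem, and addressed it with admissible potential functions. Their potentials are sums over all hypotheses, or over all labelings of the stored examples. These can be evaluated for small classes, but for halfspaces they have exponentially many terms. The realizable problem is easier, because there the potential is the volume of a convex body [SZB10]. However, restarting a realizable learner whenever it fails multiplies $l$ by that learner's mistake bound.

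We show that a realizable potential is enough, and make three contributions.

First, we give a general algorithm. Take a realizable potential with initial value at most $N$, which we can estimate within a factor of two. For every $k$, the algorithm guarantees
$$l+2k\ \text{ mistakes}\qquad\text{and}\qquad O\big((l+k+1)^3N^{1/(k+1)}\ln N\big)\ \text{ abstentions}.$$
For binary labels it uses at most $3\binom{l+k}{k}$ estimates per round, regardless of $N$. A variant does not need to know $l$.

Second, we apply it to linear prediction. For halfspaces with inverse-polynomial margin and $L\le n^{O(1)}$ corrupted examples, we obtain with high probability $L+O(\sqrt n)$ mistakes, with $2^{O(\sqrt n\log n)}$ abstentions and time per round. To our knowledge, no earlier $2^{o(n)}$-time learner kept the excess below a fixed polynomial in $n$ for all such margins and $L$. The framework also handles multiclass prediction with full feedback and regression. These extensions, and parameter-freeness, are among the questions posed in [ZC16b].

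Third, we prove lower bounds. Assume exponential hardness of Learning with Errors (LWE), and take margin $n^{-C}$ for a large constant $C$. Then even for polynomial $l$, an excess below $l/n^C$ forces the time or the abstentions to be $2^{\Omega(\sqrt n)}$. Without abstentions it forces time $2^{\Omega(n)}$. We also prove an unconditional lower bound on the number of potential estimates that any general algorithm needs.

**Related Work.** The KWIK model [LLWS11] permits abstentions but no mistakes. [SZB10] adds a mistake budget and treats finite classes and halfspaces in the realizable case; each of our experts uses its threshold rule. [DZ13] studies realizable disjunctions, and [ZC16a] gives a minimax analysis without efficient algorithms. [NZ20] obtains horizon-free regret when abstaining has a fixed price, by keeping a weight for every hypothesis. Simulating many copies of a realizable learner goes back to [CFHW96, BPS09], and [AHR26] studies its oracle cost without abstentions. Our copies only guess which of their own $l+k$ large surprises to trust, so their number does not depend on the horizon or on the number of abstentions.

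In the batch setting, [KKM12] introduces reliable learning, and [KT14] achieves it in subexponential time for halfspaces of weight $n^{2-\Omega(1)}$. Subexponential learners for functions of halfspaces appear in [APS26, Sub26]. The closest work is that of Patel and Vempala [PV26], who PAC learn intersections of $J$ halfspaces with margin $\gamma$ in time roughly $\exp(O(\sqrt{n\log(1/\gamma)\log J}))$. They balance a few guessed examples against many ordinary ones in a volume argument, and our exponent comes from the same balance. We allow adversarial order and corruptions of both labels, and we keep the excess mistakes sublinear in $n$ at inverse-polynomial margins. Corollary 3 gives a mistake-bound counterpart of their theorem.

## 2 Algorithm

### 2.1 Setting

Let $\mathcal X$ be an instance domain and $\mathcal Y$ a finite label set with a symmetric, irreflexive relation called *conflict*. In classification, two labels conflict when they differ. In round $t$ the learner sees $x_t$, outputs $\hat y_t\in\mathcal Y\cup\{\perp\}$, and then sees $y_t$. The round is a *mistake* if $\hat y_t$ is a label that conflicts with $y_t$. It is *nontrivial* if it is a mistake or an abstention. We write $M$ and $A$ for the numbers of mistakes and abstentions so far.

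Each hypothesis $h\in\mathcal H$ divides the examples into *clean* and *corrupted* ones. For a classifier, the default is that $(x,y)$ is clean when $h(x)=y$. Let $L$ be the minimum over $h$ of the number of corrupted examples so far. The $l$-mistake assumption is that $L\le l$ throughout. As in [ZC16b], a $(k,d)$-SZB bound means at most $k$ mistakes and at most $d$ abstentions.

### 2.2 Algorithmic Framework

Algorithm 1 uses a potential $\Phi$, defined on finite sets of examples, through an oracle. An answer $\tilde\Phi(S)$ is *valid* if $\Phi(S)/2\le\tilde\Phi(S)\le\Phi(S)$. Within a round, repeated queries reuse the same answer. We write $S+(x,y)$ for $S\cup\{(x,y)\}$.

The algorithm runs a pool of experts. Each holds a checkpoint $S_I$ of trusted examples and a list $P_I$ of pending ones. When an expert sees a label it considered implausible, it either saves its pending examples or discards them. The expert's index $I$ says when to save.

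The predictions are combined by weighted voting. The voting threshold is proportional to the gap $\Gamma$ between the total weight and a fixed ceiling.

---

**Algorithm 1** Checkpointed Weighted Majority

**Input:** an oracle for a potential of mass $N$, and integers $l,k,s\ge0$.

**Constants:**
$$E=\binom{l+k}{k},\quad \theta=\frac1{\lceil(2N)^{1/(k+1)}\rceil},\quad D=\Big\lceil\frac{4\ln N}{\theta}\Big\rceil,\quad \beta=\frac1{\lceil(4E)^{1/(s+1)}\rceil},\quad \eta=\frac1{2(l+k+1)D}.$$

**Initialization:** $M\leftarrow0$. For each $k$-element set $I\subseteq\{1,\dots,l+k\}$, let $S_I$ and $P_I$ be empty and let $u_I=c_I=0$.

**For** $t=1,2,\dots$:

1. For each $I$, set $V_I=S_I\cup P_I$ and $\Lambda_I=\{y:\tilde\Phi(V_I+(x_t,y))>\frac\theta2\tilde\Phi(V_I)\}$.
2. Set $\omega_I=\beta^{u_I-M}(1-\eta)^{c_I}$ and $\Gamma=2E-\sum_I\omega_I$. Call $y$ *heavy* if $\sum_{I:\,y\in\Lambda_I}\omega_I>\beta\Gamma/2$.
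3. Predict a label that conflicts with no heavy label. If there is none, predict $\perp$.
4. Receive $y_t$. If the round is trivial, go to the next round. If it is a mistake, increment $M$.
5. For each $I$:
   - *Surprise*, if $y_t\notin\Lambda_I$. Append $(x_t,y_t)$ to $P_I$ and increment $u_I$. If now $u_I\in I$, set $S_I\leftarrow S_I\cup P_I$. In either case, empty $P_I$.
   - *Doubt*, if $y_t\in\Lambda_I$ and some label in $\Lambda_I$ conflicts with $y_t$. Append $(x_t,y_t)$ to $P_I$ and increment $c_I$. If $P_I$ now has length $D$, empty it.

---

### 2.3 Realizable Potential Functions

We need the admissibility conditions of [ZC16b] only for $l=0$, with no dependence on a horizon.

**Definition 1.** *A nonnegative function $\Phi$ is a* realizable potential of mass $N\ge2$ *if $\Phi(\emptyset)\le N$ and:*

1. *$\Phi(S)\ge1$ whenever all of $S$ is clean for some $h\in\mathcal H$.*
2. *$\Phi(S)\ge\Phi(S+(x,y))+\Phi(S+(x,y'))$ whenever $y$ and $y'$ conflict.*

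For a finite class, the number of consistent hypotheses is such a potential. In the examples below, instances are rational points of $[-1,1]^n$ with $n\ge2$, all parameters are rational, and $\gamma\in(0,1]$.

**Example 1: Halfspaces.** An example is clean for $w\in[-1,1]^n$ if $y\langle w,x\rangle\ge\gamma$. Let
$$\Phi(S)=(n/\gamma)^n\operatorname{vol}\{v\in[-2,2]^n:\ y\langle v,x\rangle>0\text{ for all }(x,y)\in S\}.$$
If $S$ is clean for $w$, this body contains the cube of side $\gamma/n$ centered at $w$. Opposite labels give disjoint bodies. So $\Phi$ is a realizable potential of mass $(4n/\gamma)^n$.

**Example 2: Multiclass Linear Prediction.** With $K$ labels, an example is clean for $(w_1,\dots,w_K)\in[-1,1]^{nK}$ if $\langle w_y-w_{y'},x\rangle\ge\gamma$ for all $y'\ne y$. Use the constraints $\langle v_y-v_{y'},x\rangle>0$ and a cube of side $\gamma/(2n)$. The mass is $(8n/\gamma)^{nK}$.

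**Example 3: Regression.** As in agnostic KWIK learning [SS11], allow a misspecification $\Delta\ge0$. An outcome $y^\circ\in[-1,1]$ is clean for $w\in[-1,1]^n$ if $|y^\circ-\langle w,x\rangle|\le\Delta$. Round $y^\circ$ to the nearest multiple $y$ of $\epsilon$, where $1/\epsilon$ is an integer. Two labels conflict if they differ by more than $2\Delta+2\epsilon$.

Use the constraints $|y-\langle v,x\rangle|\le\Delta+\epsilon$ and a cube of side $\epsilon/n$. The mass is $(4n/\epsilon)^n$. A prediction that is not a mistake is within $2\Delta+3\epsilon$ of $y^\circ$.

In all three examples the oracle is efficient. By [DFK91] and linear programming, the volume of a rational polytope can be estimated within a factor $1\pm\frac13$, with failure probability $\delta$, in time polynomial in its description length and $\log(1/\delta)$. Multiplying the estimate by $3/4$ gives a valid answer.

We give the $i$-th call failure probability $\delta/(2i^2)$. Then all answers are valid with probability at least $1-\delta$, even against an adaptive adversary. Running times below omit factors polynomial in the input bit length and in $\log(t/\delta)$.

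### 2.4 Performance Guarantees

Theorems 1 and 2 assume a realizable potential of mass $N$ and valid oracle answers. Proofs are in Appendix A.

**Theorem 1.** *As long as $L\le l$, Algorithm 1 satisfies $M\le L+k+s$. At all times,*
$$A\le\frac{2(M+1)}{\beta\eta}=O\Big((M+1)(l+k+1)\,E^{1/(s+1)}N^{1/(k+1)}\ln N\Big).$$
*Each round makes at most $(|\mathcal Y|+1)E$ oracle calls, on sets of size at most $(k+1)D$.*

Since $E\le(l+1)^k$, taking $s=k$ gives an $\big(l+2k,\ O((l+k+1)^3N^{1/(k+1)}\ln N)\big)$-SZB bound under the $l$-mistake assumption.

To remove the knowledge of $l$, define $W(z)=z\exp(\sqrt{\ln N\ln z})$.

**Theorem 2.** *Each of the following is achieved by a learner with no bound on $L$, on every sequence and at all times.*

1. *For any integer $n_0\ge2$, we have $M\le L+2\sqrt{\ln N/\ln n_0}$ and $A\le W(n_0+L)^{O(1)}$. The work per round is $(|\mathcal Y|\,W(n_0+L))^{O(1)}$.*
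2. *For any $\alpha\in(0,1]$ and $z=3+\lceil\alpha^{-1}\ln N\rceil$, we have $M\le(1+\alpha)L+\sqrt{\ln N}$ and $A\le(L+1)W(z)^{O(1)}$. The work per round is $(|\mathcal Y|\,W(z))^{O(1)}$.*

*Work includes the number and the total size of the oracle calls.*

Taking $n_0=n$ in Examples 1–3 gives the next two results.

**Corollary 1 (Halfspaces).** *There is a randomized learner for Example 1 such that, with probability at least $1-\delta$, at all times*
$$M\le L+2\sqrt{n\ln(4n/\gamma)/\ln n},$$
*and both $A$ and the time per round are at most*
$$(n+L)^{O(1)}\exp\Big(O\big(\sqrt{n\ln(n/\gamma)\ln(n+L)}\big)\Big).$$
*If $1/\gamma$ and $L$ are polynomial in $n$, these bounds are $L+O(\sqrt n)$ and $2^{O(\sqrt n\log n)}$.*

**Corollary 2 (Multiclass and Regression).** *Suppose $K$, $1/\gamma$, $1/\epsilon$ and $L$ are polynomial in $n$. With probability at least $1-\delta$:*

1. *Example 2 is learned with $L+O(\sqrt{nK})$ mistakes, and $2^{O(\sqrt{nK}\log n)}$ abstentions and time per round.*
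2. *Example 3 is learned with $2^{O(\sqrt n\log n)}$ abstentions and time per round, and all but $L+O(\sqrt n)$ of the predictions have error at most $2\Delta+3\epsilon$.*

An additive excess also lets us learn unions, by the idea behind a batch reduction of [KKM12].

**Corollary 3 (Unions of Halfspaces).** *Let $J\ge2$ and $w_1,\dots,w_J\in[-1,1]^n$. Suppose each positive example has $\langle w_i,x\rangle\ge\gamma$ for some $i$, and each negative example has $\langle w_i,x\rangle\le-\gamma$ for all $i$. There is a learner that never abstains and, with probability at least $1-\delta$, has total mistakes and time per round at most*
$$J^{O(1)}\exp\Big(O\big(\sqrt{n\ln(n/\gamma)\ln J}\big)\Big).$$
*At most $J\sqrt{n\ln(4n/\gamma)/\ln J}$ of the mistakes are on positive examples.*

## 3 Lower Bounds

In this section labels are binary and $l,r,d\ge0$ are integers. Call a randomized learner an *$(l,r,d)$-learner* if, on each fixed sequence with $L\le l$, it meets the $(l+r,d)$-SZB bound with probability at least $2/3$. Put
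$$p=l+r+1,\qquad T=400\,p\,(d+p).$$
All our hard sequences have length at most $T$. Proofs are in Appendix B.

**General Potentials.** The first bound is unconditional.

**Theorem 3.** *Let $N>4$. Consider an algorithm that accesses the class only through a valid oracle, and is an $(l,r,d)$-learner for every class and every realizable potential of mass $N$. Its worst-case number of oracle calls in the first $T$ rounds is at least*
$$\frac12\Big(1+\frac{l}{r+1}\Big)^{\ln(N/4)/\ln(2T)}.$$

To compare this with Theorem 1, let $N$ be large, $l\ge(\ln N)^2$ and $\sqrt{\ln N/\ln l}\le k\le\ln N/\ln l$. The guarantee of Algorithm 1 with $s=k$ gives $T\le N^{O(1/k)}\le l^{O(k)}$. The algorithm therefore makes $l^{O(k)}$ calls in $T$ rounds. By Theorem 3, every general algorithm with the same guarantee needs $l^{\Omega(k)}$.

**Halfspaces.** A small excess requires many abstentions, whatever the running time. The next bound adapts the union-of-singletons construction of [ZC16a].

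**Proposition 1.** *If $\gamma\le1/n$, every $(l,r,d)$-learner for Example 1 has $T>2^{\lfloor n/(r+1)\rfloor-1}$. In particular, $r=O(\sqrt n)$ and $l\le n^{O(1)}$ force $d\ge2^{\Omega(\sqrt n)}$.*

For a larger excess the obstacle is computational. We use the exponential form of the LWE assumption [Reg09].

**Assumption 1 (Exponential LWE).** *There are a constant $c_0>0$, moduli $8\le q(m)\le m^{O(1)}$, and distributions $\chi_m$ on the integers in $[-q/8,q/8]$ with the following property. Let $\xi\in\mathbb Z_q^m$ be uniform. For all large $m$, no circuit of size $2^{c_0m}$ distinguishes, with advantage at least $1/2$, independent samples $(a,\langle a,\xi\rangle+e\bmod q)$ from uniform samples. Here $a$ is uniform and $e\sim\chi_m$.*

**Theorem 4.** *Under Assumption 1 there are constants $C,c>0$ such that the following holds for all large $n$. Let $\gamma=n^{-C}$ and $n^C\le l/(r+1)\le2^n$. Suppose an $(l,r,d)$-learner for Example 1 takes time at most $\tau$ in each of its first $T$ rounds, on inputs with $O(\log n)$-bit coordinates. Then:*

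1. $\max\{l,d,\tau\}\ge\exp\Big(c\sqrt{n\ln\big(l/(r+1)\big)/\ln n}\Big)$.
2. *If $d\le r$, and in particular if the learner never abstains, then $\max\{l,\tau\}\ge e^{cn}$.*

For $n^{2C}\le l\le2^n$ and $r+1\le\sqrt l$, part 1 matches Corollary 1 up to a factor $O(\log n)$ in the exponent. This includes the dependence on $l$.

## 4 Conclusions and Future Work

Estimates of a realizable potential suffice for nonrealizable learning at one mistake per corrupted example, plus a small additive term. For halfspaces with inverse-polynomial margin and polynomially many corruptions, abstention lowers the exponent of the running time to about $\sqrt n$. Under Assumption 1, the exponent without abstention is at least linear in $n$. Several questions remain.

1. Theorem 3 describes the trade-off between computation and abstentions for general potentials. For halfspaces, Theorem 4 only treats the point where the two are balanced. Can the abstentions be much fewer at the same running time, if an excess polynomial in $n$ is allowed?
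2. Is the factor $\sqrt{\log(1/\gamma)}$ in the exponent necessary? Our bound is not subexponential for exponentially small margins.
3. Randomness is used only to estimate volumes. Is there a deterministic learner with the same guarantees?

## A Proofs of the Upper Bounds

Valid oracle answers imply
$$y\notin\Lambda_I\ \Rightarrow\ \Phi(V_I+(x_t,y))\le\theta\,\Phi(V_I),\qquad y\in\Lambda_I\ \Rightarrow\ \Phi(V_I+(x_t,y))\ge\tfrac\theta4\Phi(V_I).$$
So appending a surprising example multiplies $\Phi(V_I)$ by at most $\theta$. In a doubt, some $y'\in\Lambda_I$ conflicts with $y_t$. By condition 2 of Definition 1, appending the example then multiplies $\Phi(V_I)$ by at most $1-\theta/4$.

**Lemma 1.** *At any time with $L\le l$, some expert has $u_I\le L+k$ and $c_I\le(l+k+1)D$.*

*Proof.* Fix that time and a hypothesis $h$ attaining $L$. "Clean" refers to $h$. A *block* is the content of $P_I$ just before it is emptied, and each block is either saved or discarded. Call an expert *faithful* if, at each of its surprises so far, it saved the block exactly when the block was clean. Experts that have made the same decisions have the same state, because they share oracle answers.

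We first show by induction that a faithful expert exists. Initially all experts are faithful, and only a surprise can change this. Suppose the faithful experts have saved $j$ blocks and now meet a surprise. Their checkpoint is clean. Every saved block ends with a surprise, so $\Phi(S_I)\le\theta^jN$.

If the new block is clean, saving it gives a clean set whose potential is at most $\theta^{j+1}N$ and at least $1$. Since $\theta^{k+1}N<1$, we get $j+1\le k$. On the other hand, an expert's blocks consist of disjoint sets of rounds, so at most $L\le l$ of them are unclean.

The required string of decisions, including the new one, thus has at most $k$ saves and at most $l$ discards. It is therefore a prefix of the indicator string of some $k$-subset $I$ of $\{1,\dots,l+k\}$. That expert remains faithful.

Now take a faithful expert. If a clean pending list reached length $D$ through doubts alone, then
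$$1\le\Phi(S_I\cup P_I)\le(1-\theta/4)^DN<1,$$
which is impossible. So every block that it discards, for either reason, is unclean. It therefore has at most $L$ discarded blocks, at most $k$ saved blocks, and one unfinished list. Each surprise ends a block, and each block or list contains at most $D$ doubts. ∎

**Lemma 2.** *At all times, $\Gamma\ge E\cdot2^{-M}(1+\beta\eta/2)^A$.*

*Proof.* Initially $\Gamma=E$, and trivial rounds change nothing. Note that $\beta\le1/2\le1-\eta$.

Suppose the round is a mistake. The prediction conflicts with $y_t$, so $y_t$ is not heavy. An expert with $y_t\notin\Lambda_I$ keeps its weight, because $u_I$ and $M$ both increase. The other experts have total weight at most $\beta\Gamma/2$, and each of their weights grows by a factor at most $1/\beta$. The new gap is therefore at least $\Gamma/2$.

Suppose the round is an abstention. Then every label conflicts with some heavy label, so $y_t$ conflicts with a heavy label $y'$. Every expert with $y'\in\Lambda_I$ has a surprise or a doubt, and loses at least an $\eta$ fraction of its weight. No weight increases. The gap therefore grows by at least $\eta\beta\Gamma/2$. ∎

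*Proof of Theorem 1.* By Lemma 2, every weight is less than $2E$. The expert of Lemma 1 has $(1-\eta)^{c_I}\ge1-\eta c_I\ge1/2$. Hence
$$(1/\beta)^{M-u_I}<4E\le(1/\beta)^{s+1}.$$
Since $M-u_I$ is an integer, $M\le u_I+s\le L+k+s$.

Next, $\Gamma\le2E$ and Lemma 2 give $(1+\beta\eta/2)^A\le2^{M+1}$. Since $1+z\ge2^z$ on $[0,1]$, we get $A\le2(M+1)/(\beta\eta)$.

Finally, each expert makes $|\mathcal Y|+1$ calls per round. It saves at most $k$ blocks of length at most $D$, and starts each round with fewer than $D$ pending examples. ∎

*Proof of Theorem 2.* A *phase with budget $l\ge1$* is a fresh run of Algorithm 1 with $s=0$ and $k=\lfloor\sqrt{\ln N/\ln(l+1)}\rfloor$, stopped after $l+k+1$ mistakes.

Both $E\le(l+1)^k$ and $N^{1/(k+1)}$ are at most $W(l+1)$. Also $k$ and $\ln N$ are $O(W(l+1))$. By Theorem 1, the phase has $W(l+1)^{O(1)}$ nontrivial rounds. This also bounds the bit length of the weights, so the work per round is $(|\mathcal Y|W(l+1))^{O(1)}$.

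Fix a time and a hypothesis $h$ attaining $L$. Suppose a phase contains $L'$ examples that are corrupted for $h$. Then it has at most $L'+k$ mistakes. This follows from Theorem 1 if $L'\le l$, and from the stopping rule if $L'\ge l+1$. In particular, every completed phase has $L'\ge l+1$.

For part 1, give phase $j=0,1,\dots$ the budget $l_j=n_0^{4^j}-1$. Then $k_j\le2^{-j}\sqrt{\ln N/\ln n_0}$, and summing over phases gives the mistake bound. At most $L+1$ phases have started, and each has $l_j+1\le\max\{n_0,L^4\}$. The other bounds follow from $W(z^4)\le W(z)^4$.

For part 2, give every phase the budget $l=z-1$. Then $k\le k^2\le\ln N\le\alpha z$. At most $L/z$ phases are complete, so $M\le L+k(1+L/z)\le(1+\alpha)L+\sqrt{\ln N}$. Summing the abstentions over phases finishes the proof. ∎

*Proof of Corollary 3.* Run Algorithm 1 on Example 1 with $s=0$, $k=\lfloor\sqrt{\ln N/\ln J}\rfloor$ and $l=Jk$. Output $+1$ whenever it abstains, and skip its update whenever our output is correct. In effect, the algorithm runs on the subsequence where our output is wrong. Every positive example in that subsequence is a mistake of the algorithm.

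Suppose the subsequence reaches $F=Jk+1$ positive examples. Some $w_i$ has margin $\gamma$ on at least $k+1$ of them, and on all negative examples. Thus $L\le F-k-1\le l$. Theorem 1 gives $M\le F-1$, a contradiction.

So there are at most $Jk$ such positive examples, and $L\le l$ throughout. Our total number of mistakes is $M+A$. Theorem 1 gives the stated bounds, because $E\le(e(J+1))^k$ and $N^{1/(k+1)}\le\exp(\sqrt{\ln N\ln J})$. ∎

## B Proofs of the Lower Bounds

Most of the proofs use the following experiment. Put $B=d+p$. Draw independent labels, each equal to $+1$ with probability $1/(20B)$. Stop after the $p$-th positive label or after $T$ rounds, whichever comes first.

An *alarm* is a prediction other than $-1$. Let $\mathsf{Hit}$ be the event that one of the first $B$ alarms falls on a positive example.

**Lemma 3.**

1. *If $L\le l$ whenever $p$ positive labels occur, then an $(l,r,d)$-learner has $\Pr[\mathsf{Hit}]>0.6$.*
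2. *If each $y_t$ is independent of the earlier labels and the predictions up to round $t$, taken together, then $\Pr[\mathsf{Hit}]\le1/20$.*

*Proof.* The expected waiting time for $p$ positive labels is $T/20$. By Markov's inequality, they all occur with probability at least $19/20$.

Suppose they occur and the learner meets its bounds. It makes at most $p-1$ mistakes, so it raises an alarm on some positive example. Every alarm before the first such alarm is a mistake or an abstention, so there are at most $B-1$ of them. Thus $\Pr[\mathsf{Hit}]\ge\frac{19}{20}\cdot\frac23>0.6$.

For part 2, each of the first $B$ alarms falls on a positive example with probability at most $1/(20B)$. ∎

*Proof of Theorem 3.* Let $\mathcal X=\{1,\dots,T\}$ and $x_t=t$. Independently of the labels, choose a uniform $(r+1)$-subset $U$ of $\{1,\dots,p\}$. Let $h^*$ be $+1$ exactly at the rounds that carry the $i$-th positive label for some $i\in U$. If $p$ positive labels occur, $h^*$ errs exactly $l$ times.

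Let $\pi$ be the law of a random function on $\mathcal X$ whose values are independent and equal to $+1$ with probability $1/(2T)$. Give each function $h$ the weight $\frac N2\pi(h)+\mathbf 1[h=h^*]$. Let $\mathcal H$ consist of the functions of weight at least $1$, and let $\Phi(S)$ be the total weight of all functions consistent with $S$. This is a realizable potential of mass $N$, and
$$\Phi(S)=\Phi_0(S)+\mathbf 1[h^*\text{ is consistent with }S],\qquad \Phi_0(S)=\tfrac N2\Pr_{h\sim\pi}[h\text{ is consistent with }S].$$

Call $S$ *revealing* if it is consistent with $h^*$ and $\Phi_0(S)<1$. The oracle returns $\Phi(S)$ on revealing sets and $\Phi_0(S)$ otherwise. These answers are valid.

A revealing set with $j$ positive examples satisfies
$$1>\Phi_0(S)\ge\tfrac N2(2T)^{-j}\big(1-\tfrac1{2T}\big)^T\ge\tfrac N4(2T)^{-j}.$$
Hence $j>\kappa:=\ln(N/4)/\ln(2T)$.

Compare the real run with an ideal run that uses the same labels and coins, but whose oracle always returns $\Phi_0$. The ideal run is independent of $U$. Given that run, a particular query is revealing with probability at most $((r+1)/p)^\kappa$, since more than $\kappa$ specified indices must lie in $U$.

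Suppose the algorithm makes at most $Q$ calls. The two runs agree unless one of the first $Q$ ideal queries is revealing. Applying part 1 of Lemma 3 to the real run and part 2 to the ideal run gives
$$0.6\le\tfrac1{20}+Q\big((r+1)/p\big)^\kappa.$$
Since $p/(r+1)=1+l/(r+1)$, the theorem follows. ∎

*Proof of Proposition 1.* Let $\nu=\lfloor n/(r+1)\rfloor$ and suppose $T\le2^{\nu-1}$. Choose distinct $z_1,\dots,z_T\in\{\pm1\}^{\nu-1}$, and fix $r+1$ disjoint groups of $\nu$ coordinates. If $j$ positive labels precede round $t$, let $x_t$ equal $(z_t,1)$ on group $\min\{j+1,r+1\}$ and zero elsewhere.

Suppose $p$ positive labels occur, at times $t_1<\dots<t_p$. For $i\le r+1$, let $w$ equal $(z_{t_i},\,2-\nu)/n$ on group $i$, and let it be zero outside the groups. Then $\langle w,x_t\rangle=1/n$ at times $t_1,\dots,t_{r+1}$, and $\langle w,x_t\rangle\le-1/n$ at all other times. So $L\le l$. Both parts of Lemma 3 now apply, which is a contradiction. ∎

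*Proof of Theorem 4.* Part 1 uses the quadratic lifting of [KS09, Tie24], applied group by group. Part 2 follows the reduction from noisy parities in [KKMS08].

In both parts $m\le n$. Represent residues by $0,\dots,q-1$, and put $R=mq^2$. Then $R\le n^{C_1}$ for a constant $C_1$. We take $C$ large in terms of $C_1$.

Given a sample $(a,b)$ and an independent label $y$, set $b'=b$ if $y=+1$, and $b'=b+\lfloor q/2\rfloor\bmod q$ otherwise. For uniform samples, $(a,b')$ is independent of $y$. For LWE samples, $b'-\langle a,\xi\rangle\bmod q$ determines $y$, because $|e|\le q/8$.

*Part 1.* Set
$$g=\Big\lfloor\frac{\ln(l/(r+1))}{2C_1\ln n}\Big\rfloor,\qquad \nu=\Big\lfloor\sqrt{n/(3g)}\Big\rfloor,\qquad m=g\nu.$$
Then $1\le g=o(n)$, $m=\Omega(\sqrt{ng})$ and $R^{g+1}\le l/(r+1)$.

Split the $m$ coordinates into $g$ groups of size $\nu$. Let $x$ list $1$, $b'$, $b'^2$, all $a_i$, and all products $a_ia_j$ within a group, each divided by $q^2$. There are at most $2g\nu^2+3\le n$ entries, and we pad with zeros. Run the experiment above, with one fresh sample per round.

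For uniform samples, $\Pr[\mathsf{Hit}]\le1/20$ by Lemma 3.

For LWE samples, define the *cell* of an example to be the integer vector
$$\big(b',\langle a^{(1)},\xi^{(1)}\rangle,\dots,\langle a^{(g)},\xi^{(g)}\rangle\big)\in\{0,\dots,R-1\}^{g+1},$$
where superscripts denote groups. The cell determines the label. If $p$ positive labels occur, some cell $(v_0,\dots,v_g)$ contains at least $r+1$ of them, and it contains no negative example. The function
$$\tfrac12-(b'-v_0)^2-\sum_{j=1}^g\big(\langle a^{(j)},\xi^{(j)}\rangle-v_j\big)^2$$
equals $1/2$ on this cell and is at most $-1/2$ elsewhere. It is linear in $x$, with coefficients of size $n^{O(C_1)}$. After rescaling, it is a halfspace with margin $n^{-C}$ on all but at most $l$ examples. So $\Pr[\mathsf{Hit}]>0.6$.

Testing for $\mathsf{Hit}$ distinguishes the two cases with advantage above $1/2$. Since $n,r\le l$, fixing the labels and coins gives a circuit of size $\max\{l,d,\tau\}^{O(1)}$. By Assumption 1 this size exceeds $2^{c_0m}$, which proves part 1.

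*Part 2.* Take $m=n-2$ and $x=(a,b',1)/q$. Use uniform labels for $T'=2l+\lfloor2l/R\rfloor\le3l$ rounds.

For LWE samples, the integer $z=b'-\langle a,\xi\rangle$ takes at most $R$ values and determines the label. So some value $v$ occurs at least $T'/R$ times, always with the same label $\sigma$. Consider the two classifiers
$$\sigma\operatorname{sign}(z-v+\tfrac12)\qquad\text{and}\qquad-\sigma\operatorname{sign}(z-v-\tfrac12).$$
Both are correct when $z=v$, and they disagree otherwise. One of them therefore errs at most $(T'-T'/R)/2\le l$ times. After rescaling, it has margin $n^{-C}$ wherever it is correct.

Since $d\le r$, with probability at least $2/3$ the learner predicts correctly in at least
$$T'-l-2r\ \ge\ T'/2+l/(2R)$$
rounds. The inequality uses $l/(r+1)\ge4R$.

For uniform samples, the number of correct predictions is dominated by a $\mathrm{Binomial}(T',1/2)$ variable. By Hoeffding's inequality, it reaches this level with probability at most $\exp(-l/(6R^2))\le1/20$. This gives a distinguisher of size $\max\{l,\tau\}^{O(1)}$, and that size must exceed $2^{c_0(n-2)}$. ∎
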